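# Good Projections for Compressive Least Squares Regression Must Preserve Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a random projection can be good for least squares regression without preserving Euclidean norms, and we show that it cannot, up to a change of coordinates in the compressed space. In high dimensions the smallest achievable worst-case bias with $k$ projections is about $1/k$. We prove that any random matrix whose bias is at most $(1+\eta)/k$ preserves the norm of each vector, in suitable coordinates, with mean squared relative error $O(\eta^{1/3})$. The exponent $1/3$ is optimal. Nothing is assumed about the distribution of the matrix. We also determine, up to constants, the distortion that a suboptimal bias permits. Finally, a high probability regression guarantee forces the lower tail bound of the Johnson-Lindenstrauss lemma at constant distortion, but does not force its upper tail bound.

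## 1 Introduction

Random projections make high dimensional regression cheaper, and they reduce its variance at the price of some bias. Early bounds on this bias assumed that the projection preserves the geometry of the data [12, 13]. Kabán [8] questioned whether learning needs such conditions, and proved a bound that uses only four moments of the entries of the matrix.

That result removes the Johnson-Lindenstrauss (JL) lemma from the proof. It leaves open whether norm preservation could be a *consequence* of the guarantee. Suppose that all we know about a random matrix is that compressive regression works well with it. What must it do to lengths?

Taken literally, the answer is nothing. Multiplying the matrix on the left by an invertible matrix can ruin all lengths, yet it changes no prediction. The meaningful question is therefore whether lengths are preserved in *some* coordinates of the compressed space, chosen without seeing the data. We answer it with matching upper and lower bounds.

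### 1.1 Preliminaries

We work in the fixed design model $Y=X^Tw+\xi$. Here $X$ is $d\times N$, the noise is i.i.d. with mean zero and variance $\gamma$, and $\Sigma=XX^T/N$. We write $\|u\|_\Sigma^2=u^T\Sigma u$.

A *projection* is any random $k\times d$ matrix $R$ whose law does not depend on the data. Its row space is denoted by $V$. Compressive ordinary least squares (OLS) regresses $Y$ on $RX$. Its fitted values are the orthogonal projection of $Y$ onto $X^TV$, which gives the following standard decomposition.

**Lemma 1.** *Given $R$, the expected excess risk of compressive OLS is $\gamma\,\mathrm{rank}(RX)/N+b_R(\Sigma,w)$, where*
$$b_R(\Sigma,w)=\min_{y\in V}\|w-y\|_\Sigma^2 .$$

The first term is at most $\gamma k/N$ for every $R$. We therefore judge a projection by its *worst-case bias*
$$\beta=\beta(R)=\sup_{\Sigma,\,w}\ \frac{\mathrm E\,b_R(\Sigma,w)}{\mathrm{Tr}(\Sigma)\,\|w\|^2},\tag{1}$$
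where $\Sigma\succeq0$ and $w$ are nonzero.

A *renormalisation* of $R$ is a matrix $S$, measurable in $R$, with the same row space $V$. It yields exactly the same OLS predictions as $R$. We allow $S$ any number of rows, since it can be replaced by a $k\times d$ matrix with the same $S^TS$.

Our negative results hold for a wider class of procedures. A *norm estimator* is any measurable real function $f(R,Rx)$, of which $\|Sx\|$ is a special case. Its *failure probability at distortion* $\Lambda$ is
$$\sup_x\ \mathrm P\big\{f(R,Rx)\notin[\,\|x\|,\Lambda\|x\|\,]\big\}.$$

### 1.2 Prior work and motivation

Maillard and Munos [12] bounded the bias through the JL lemma, and Milani Fard et al. [13] through restricted isometry. For i.i.d. symmetric entries of excess kurtosis $\kappa\ge0$, Kabán's theorem [8] gives $\beta\le(2+\kappa)/k$. Later analyses adapt to the spectrum of $\Sigma$ [2, 5, 14, 15]. Camaño et al. [3] showed that isotropy and a lower bound on lengths suffice for several sketching algorithms, and Townsend and Wang [16] established limits of this condition. These works start from an assumption on the matrix and ask what performance follows. Epperly and Webber [6] identify minimax optimal matrices for related problems, without describing the nearly optimal ones.

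The closest implication in the reverse direction that we know is due to Krahmer and Ward [10], who obtain JL maps from restricted isometries. In a similar spirit, Andoni et al. [1] obtain embeddings of a normed space from sketches that estimate its distances. In both cases the hypothesis already concerns lengths, whereas (1) concerns only prediction error. We know of no earlier result that derives norm preservation from it.

Our normalisation uses the Kiefer–Wolfowitz argument from optimal design [9], and is a relative of Forster's isotropic position [7]. The observation that isotropy turns a lower bound on lengths into a two-sided bound appears in [16]. Here neither ingredient is assumed. Two of our examples use weighted versions of CountSketch [4].

## 2 Main Result

**Theorem 1 (Nearly optimal regression forces norm preservation).** *Let $0<\eta\le10^{-3}$, $k\ge\eta^{-2}$ and $d\ge k/\eta$.*

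*(i) Every projection has $k\beta\ge1-4\eta$. A Gaussian projection has $k\beta\le1+\eta$.*

*(ii) Every projection with $k\beta\le1+\eta$ has a renormalisation $S$ such that*
$$\mathrm E\big(\|Sx\|-\|x\|\big)^2\le100\,\eta^{1/3}\|x\|^2\qquad\text{for all }x\in\mathbb R^d.\tag{2}$$

*(iii) There is a projection with $k\beta\le1+\eta$ such that, for every norm estimator $f$, some $x\ne0$ satisfies*
$$\mathrm E\big(f(R,Rx)-\|x\|\big)^2\ge\tfrac1{600}\,\eta^{1/3}\|x\|^2 .$$

Part (i) serves as calibration: it says that the hypothesis of (ii) means near optimality. By (2) and Markov's inequality, $S$ preserves any given length within a factor $1\pm\epsilon$ with probability at least $1-100\eta^{1/3}/\epsilon^2$. Thus, as $k$ and $d/k$ grow, a projection that matches the worst-case bias of the Gaussian must be a JL map with vanishing error and vanishing failure probability, once it is written in the right coordinates. Its entries may be dependent, sparse or heavy tailed.

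Part (iii) shows that the cube root belongs to the problem itself. It cannot be improved by other coordinates, or by any nonlinear reading of the compressed vector.

The proof of (ii) builds a hard regression problem from the law of $R$. Whitening the compressed inputs of this problem bounds expected lengths from above, outside a small subspace. A vector that then shrinks could be planted in the problem as a signal, and would produce too large a bias. On the small subspace we use regression itself to recover the coordinates.

## 3 Proof of Theorem 1

Let the columns of $B$ be an orthonormal basis of $V$. For $M\succeq0$ that is positive definite on $V$, put
$$Q_M=B(B^TMB)^{-1}B^T,$$
with $Q_M=0$ if $V=\{0\}$. The range of $Q_M$ is $V$, and $M^{1/2}Q_MM^{1/2}$ is an orthogonal projector of rank $\dim V$. Moreover,
$$Q_MMy=y\ \ (y\in V),\qquad MQ_MM\preceq M,\qquad Q_{M'}\preceq Q_M\ \text{ if }M'\succeq M.\tag{3}$$

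We need three lemmas, which are proved in Subsection 3.1. The first says that a shrunken vector causes bias.

**Lemma 2.** *Let $r,s>0$ and $S=(Q_M/r)^{1/2}$. If $\|x\|=1$ and $\Sigma\succeq M+xx^T/(rs)$, then*
$$\big(s+\|Sx\|^2\big)^{-1/2}\le\sqrt{r\,b_R(\Sigma,x)}+r\|SMx\|.$$

The second supplies the hard problem.

**Lemma 3.** *For an integer $1\le n\le d$, let $\mathcal M_n=\{M:0\preceq M\preceq I/n,\ \mathrm{Tr}\,M=1\}$. There is a deterministic $M\in\mathcal M_n$, almost surely positive definite on $V$, such that $\mathrm EQ_M$ is finite and*
$$\mathrm{Tr}(M'\,\mathrm EQ_M)\le\mathrm{Tr}(M\,\mathrm EQ_M)=\mathrm E\dim V\qquad\text{for all }M'\in\mathcal M_n.$$

The third removes the dependence of the compressed regressor on $\Sigma$.

**Lemma 4.** *If $\beta'>\beta$, then for every unit vector $w$ there is $y\in V$, measurable in $R$, with $\mathrm E(w-y)(w-y)^T\preceq\beta'I$. Conversely, if such a random $y\in V$ exists for every unit $w$, then $\beta\le\beta'$.*

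For deterministic $M$, apply Lemma 2 with $r=k$, $s=\eta$ and $\Sigma=M+xx^T/(k\eta)$. Since $1/(k\eta)\le\eta$, Minkowski's inequality gives, for $S=(Q_M/k)^{1/2}$ and every unit $x$,
$$\Big(\mathrm E\frac1{\eta+\|Sx\|^2}\Big)^{1/2}\le\sqrt{k\beta\,(\mathrm{Tr}\,M+\eta)}+k\big(\mathrm E\|SMx\|^2\big)^{1/2}.\tag{4}$$

**Part (i).** Take $M=I/d$. Then $\mathrm{Tr}(S^TS)\le d$, so some unit $x$ has $\mathrm E\|Sx\|^2\le1$. By Jensen's inequality and (4),
$$(1+\eta)^{-1/2}\le\sqrt{k\beta(1+\eta)}+\eta.$$
Hence $\sqrt{k\beta}\ge1-2\eta$.

For Gaussian $R$ and unit $w$, take $y=R^TRw/\|Rw\|^2$. As $R(I-ww^T)$ is independent of $Rw$, we have $\mathrm E(w-y)(w-y)^T=(I-ww^T)/(k-2)$. Lemma 4 gives $k\beta\le k/(k-2)\le1+\eta$.

**Part (ii).** Write $\tau=\eta^{1/3}$. If $\tau>1/100$, the orthogonal projector onto $V$ satisfies (2). So assume $\tau\le1/100$.

*Step 1: Expected lengths are large only on a small subspace.* Let $n=\lceil k/\tau\rceil$, so that $n\le2k/\tau<d$. Take $M$ from Lemma 3, and set $H=\mathrm EQ_M/k$. Let $\lambda$ be the $n$-th largest eigenvalue of $H$. Decompose $H-\lambda I=H_+-H_-$ into its positive and negative parts.

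In Lemma 3, let $M'$ be $1/n$ times the projector onto $n$ leading eigenvectors of $H$. This yields
$$\tfrac1n\mathrm{Tr}\,H_+\le\mathrm{Tr}\big((H-\lambda I)M\big)\le1-\lambda.\tag{5}$$
In particular $\lambda\le1$. The first inequality rearranges to
$$\mathrm{Tr}\big(H_+(I/n-M)\big)+\mathrm{Tr}(H_-M)\le0.$$
All four matrices here are positive semi-definite, so $(I/n-M)H_+=0$. Thus $M$ acts as $I/n$ on the range of $H_+$.

Let $x$ be a unit eigenvector for the smallest eigenvalue of $M$, which is at most $1/d<1/n$. Then $x$ is orthogonal to the range of $H_+$, so $x^THx\le\lambda\le1$. Jensen's inequality and (4) give
$$(\eta+\lambda)^{-1/2}\le1+\eta+k/d\le1+2\eta.$$
Therefore $\lambda\ge1-5\eta$, and (5) gives $\mathrm{Tr}\,H_+\le5\eta n\le10k\tau^2$.

Let $U$ be spanned by the eigenvectors of $H$ with eigenvalue above $1+\tau$, and let $P$ be the orthogonal projector onto $U$. Each of these eigenvalues contributes more than $\tau$ to $\mathrm{Tr}\,H_+$. Hence
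$$m:=\dim U\le10k\tau,\qquad MP=P/n.\tag{6}$$

*Step 2: Lengths are preserved on $U^\perp$.* Put $M_1=M+P/k$ and $S_1=(Q_{M_1}/k)^{1/2}$. By (3), $\mathrm ES_1^TS_1\preceq H$, so
$$\mathrm E\|S_1z\|^2\le(1+\tau)\|z\|^2\qquad(z\in U^\perp).\tag{7}$$

Fix a unit $z\in U^\perp$ and let $W=\eta+\|S_1z\|^2$. By (6), $\mathrm{Tr}\,M_1\le1+10\tau$, and $M_1z=Mz$ lies in $U^\perp$. The norm of $Mz$ is at most $1/n\le\tau/k$. So (4) and (7) give
$$(\mathrm EW^{-1})^{1/2}\le\sqrt{(1+\eta)(1+10\tau+\eta)}+\tau\sqrt{1+\tau}\le1+6.1\tau.$$
Thus $\mathrm EW^{-1}\le1+13\tau$, while $\mathrm EW\le1+\tau+\eta$. Consequently
$$\mathrm E(\sqrt W-1)^2\le\mathrm E(W+W^{-1}-2)\le15\tau.$$
Since $|\sqrt W-\|S_1z\||\le\sqrt\eta$, we obtain by homogeneity
$$\mathrm E\big(\|S_1z\|-\|z\|\big)^2\le16\tau\|z\|^2\qquad(z\in U^\perp).\tag{8}$$

We also have a deterministic bound on $U$. There $M_1$ acts as $cI$ with $c\ge1/k$, so (3) gives $kc^2\|S_1u\|^2\le c\|u\|^2$. It follows that
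$$\|S_1u\|\le\|u\|\qquad(u\in U).\tag{9}$$

*Step 3: The component in $U$ is recovered by regression.* Let $u_1,\dots,u_m$ be an orthonormal basis of $U$. Apply Lemma 4 to each $u_i$ with $\beta'=1.1/k$, obtaining $y_i\in V$, and put $T=\sum_iu_iy_i^T$. For a fixed $x$, the vector $\zeta=Tx-Px$ lies in $U$, and
$$\mathrm E\|\zeta\|^2=\sum_i\mathrm E\big((y_i-u_i)^Tx\big)^2\le11\tau\|x\|^2.$$

Define
$$Sx=\big(Tx,\ S_1(x-Tx)\big).$$
The rows of $S$ lie in $V$, and $Sx=0$ implies $S_1x=0$. So $S$ is a renormalisation.

With $z=x-Px$ we have $Sx=(Px,S_1z)+(\zeta,-S_1\zeta)$. Using (9) and $\|x\|^2=\|Px\|^2+\|z\|^2$,
$$\big|\|Sx\|-\|x\|\big|\le\big|\|S_1z\|-\|z\|\big|+\sqrt2\,\|\zeta\|.$$
By (8), the right-hand side has root mean square at most $(4+\sqrt{22})\sqrt\tau\,\|x\|\le10\sqrt\tau\,\|x\|$. This proves (ii). Part (iii) is proved in Subsection 3.2. ∎

### 3.1 Proofs of Lemmas 2–4

*Proof of Lemma 2.* Write $Q=Q_M$, $q=x^TQx$ and $a=1/(rs)$. Let $y\in V$ attain $b_R(\Sigma,x)$, and let $\zeta=x-y$. By (3), $x=\zeta-QM\zeta+QMx$. Take the inner product with $x$, and use Cauchy–Schwarz together with $MQM\preceq M$:
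$$\begin{aligned}
1&\le|x^T\zeta|+\sqrt q\,\|\zeta\|_M+\sqrt q\,\|Q^{1/2}Mx\|\\
&\le\sqrt{1/a+q}\,\Big(\sqrt{a(x^T\zeta)^2+\|\zeta\|_M^2}+\|Q^{1/2}Mx\|\Big).
\end{aligned}$$
The inner square root is at most $\|\zeta\|_\Sigma=\sqrt{b_R(\Sigma,x)}$. Substituting $Q=rS^2$ finishes the proof. ∎

*Proof of Lemma 3.* The function $\phi(M)=\mathrm E\log\det(B^TMB)$ maps $\mathcal M_n$ to $[-\infty,0]$, where an empty determinant equals one. It is upper semi-continuous by Fatou's lemma, and finite at $I/d$. Hence it has a maximiser $M$ with $\phi(M)>-\infty$. This $M$ is almost surely positive definite on $V$.

For $M'\in\mathcal M_n$ and $0<t\le1/2$, let $M_t=(1-t)M+tM'$. The random variable
$$t^{-1}\big[\log\det(B^TM_tB)-\log\det(B^TMB)\big]$$
has nonpositive expectation. It is bounded below by $kt^{-1}\log(1-t)\ge-2k$, and it tends to $\mathrm{Tr}(M'Q_M)-\dim V$ as $t\to0$. Fatou's lemma gives the claimed inequality. The choice $M'=I/d$ shows that $\mathrm EQ_M$ is finite. ∎

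*Proof of Lemma 4.* The converse holds because $\mathrm E\,b_R(\Sigma,w)\le\mathrm{Tr}\big(\Sigma\,\mathrm E(w-y)(w-y)^T\big)$.

For the direct part, let $\mathcal C$ consist of the symmetric matrices that dominate $\mathrm E(w-y)(w-y)^T$ for some bounded measurable $y=y(R)\in V$. This set is convex, because $y\mapsto(w-y)(w-y)^T$ is convex in the semi-definite order.

Suppose that $\mathcal C$ misses the open convex set $\{A:A\prec\beta'I\}$. A nonzero functional $A\mapsto\mathrm{Tr}(\Sigma A)$ then separates the two sets. It is bounded above on the open set, which forces $\Sigma\succeq0$. Hence $\mathrm E\|w-y\|_\Sigma^2\ge\beta'\,\mathrm{Tr}\,\Sigma$ for all such $y$.

Now take the minimiser $R^T(R\Sigma R^T)^+R\Sigma w$, replaced by zero when its norm exceeds $L$, and let $L\to\infty$. Dominated convergence gives $\mathrm E\,b_R(\Sigma,w)\ge\beta'\,\mathrm{Tr}\,\Sigma$, contradicting $\beta'>\beta$. ∎

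### 3.2 Proof of part (iii)

Start from a fixed matrix with $n\ge2$ columns, each having exactly one nonzero entry, which is positive. Permute its columns uniformly at random, and multiply them by independent random signs. We call the result $A$ a *collision matrix*. Write its $j$-th column as $\varepsilon_jD_je_{h(j)}$, where $\varepsilon_j=\pm1$, $D_j>0$, and the $e_i$ are coordinate vectors.

**Lemma 5.** *Let $\mu=\mathrm E[\mathbf 1\{h(1)=h(2)\}D_1^2/D_2^2]$ and $u(w)=\sum_j\varepsilon_j(w_j/D_j)e_{h(j)}$. Then $\mathrm EA^TA=\mathrm E[D_1^2]\,I$, $\ \mathrm E\|u(w)\|^2=\mathrm E[D_1^{-2}]\,\|w\|^2$, and*
$$\mathrm E\big(w-A^Tu(w)\big)\big(w-A^Tu(w)\big)^T\preceq2\mu\|w\|^2I.$$

*Proof.* The two identities follow by averaging over the signs. Next,
$$(A^Tu(w)-w)_i=\sum_{j\ne i}\mathbf 1\{h(i)=h(j)\}\,\varepsilon_i\varepsilon_j\frac{D_i}{D_j}w_j.$$
The second moment matrix of this vector has diagonal entries $\mu(\|w\|^2-w_i^2)$ and off-diagonal entries $\nu w_iw_j$, where $\nu=\mathrm P\{h(1)=h(2)\}$. So it is at most $\mu\|w\|^2I+\nu ww^T$. Finally, $\nu\le\mu$ by exchangeability and the inequality $D_1^2/D_2^2+D_2^2/D_1^2\ge2$. ∎

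*Step 1: Construction.* Here $\tau=\eta^{1/3}\le1/10$ and $k\ge\tau^{-6}$. Set $n=\lceil\tau k\rceil$ and $t=\lfloor n^2/(20k)\rfloor$, so that
$$\tau/40\le t/n\le\tau/10.$$
Let $A$ be the collision matrix with $t$ rows containing the two weights $2$ and $1$, and $n-2t$ rows containing the single weight $1$. Then
$$\mu=\frac{17t}{4n(n-1)}\le\frac1{2k},\qquad \mathrm ED_1^{-2}\le1,\qquad\mathrm ED_1^2=1+3t/n.$$
Put $\alpha=(1+3t/n)^{-1/2}$ and $\theta=(n-t)/k$. Then $0\le1-\alpha\le3\tau/20$ and $\theta\le2\tau\le1/5$. Define
$$R=\begin{pmatrix}A&G_1\\0&G_2\end{pmatrix},$$
where $G=\binom{G_1}{G_2}$ is $k\times(d-n)$, has i.i.d. $\mathcal N(0,1/k)$ entries, and is independent of $A$.

*Step 2: The bias.* Write a unit vector as $w=(w',\sigma v)$, with $w'\in\mathbb R^n$ and $\|v\|=1$. Let $g_i=G_iv$, and define $u=(u_1,u_2)$ by
$$u_1=u(w')+\alpha\sigma g_1,\qquad u_2=(\sigma-g_1^Tu_1)\,g_2/\|g_2\|^2.$$
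Then $v^TG^Tu=\sigma$, and so
$$w-R^Tu=\big(w'-A^Tu(w')-\alpha\sigma A^Tg_1,\ \ -(I-vv^T)G^Tu\big).$$
Since $G(I-vv^T)$ is centred and independent of $(A,g_1,g_2)$, the second moment matrix of this vector is block diagonal. By Lemma 5, its first block is at most $(\|w'\|^2+\sigma^2)I/k=I/k$. Its second block is $k^{-1}\mathrm E\|u\|^2\,(I-vv^T)$.

It remains to bound $\mathrm E\|u\|^2$. The moments of the chi-squared distribution give
$$\begin{aligned}
\mathrm E\|u_1\|^2&\le\|w'\|^2+\alpha^2\sigma^2\theta,\\
\mathrm E(\sigma-g_1^Tu_1)^2&=\sigma^2(1-\alpha\theta)^2+\frac{2\alpha^2\sigma^2\theta+\mathrm E\|u(w')\|^2}{k}\le\sigma^2(1-\alpha\theta)^2+\frac1k,\\
\mathrm E\|g_2\|^{-2}&=\frac{k}{k(1-\theta)-2}\le\frac{1+3/k}{1-\theta}.
\end{aligned}$$
As $g_2$ is independent of $(g_1,u_1)$, we obtain
$$\mathrm E\|u\|^2\le\|w'\|^2+\sigma^2\Big(\alpha^2\theta+\frac{(1-\alpha\theta)^2}{1-\theta}\Big)+\frac6k
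=1+\frac{\sigma^2\theta(1-\alpha)^2}{1-\theta}+\frac6k .$$
This is at most $1+0.06\tau^3+6\eta^2\le1+\eta$. Lemma 4 gives $k\beta\le1+\eta$.

*Step 3: Norm estimation.* Consider the $3n$ test vectors $e_j$ and $\pm2e_j$, for $j\le n$. Each row of $A$ with two entries gives indices $i,j$ and a sign such that $Re_i=R(\pm2e_j)$. A norm estimator returns the same value $f$ on these two vectors. Their squared relative errors sum to
$$(f-1)^2+(f-2)^2/4\ge1/5.$$
The $t$ pairs are disjoint. Summing over the test vectors and taking expectations, some test vector has mean squared relative error at least $t/(15n)\ge\tau/600$. ∎

## 4 Discussion

### 4.1 On projections that are far from optimal

When $k\beta$ is large, lengths are still controlled, with a distortion that does not depend on $d$. The next result has no restrictions on the dimensions.

**Theorem 2.** *(i) Every projection has a renormalisation $S$ with $\mathrm ES^TS\preceq I$ such that, for all unit $x$ and all $t>0$,*
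$$\mathrm P\{\|Sx\|^2\ge t\}\le1/t,\qquad\mathrm P\{\|Sx\|^2\le t\}\le4(1+k\beta)t+4\beta.$$
*In particular, for $0<\delta<1$, a fixed multiple of $\|Sx\|$ has failure probability at most $\delta+4\beta$ at distortion $4\sqrt{1+k\beta}/\delta$.*

*(ii) For all integers $k\ge1$, $\ell\ge2$ and all real $K\ge1$, there is a $k\times k\ell$ projection with $k\beta\le16K$ for which every norm estimator has failure probability at least $1/(3\ell)$ at every distortion below $\ell\sqrt K$.*

Thus the order $\sqrt{1+k\beta}/\delta$ is optimal in both parameters at once, for failure probabilities above the level $\beta$.

*Proof.* (i) Let $\rho=\mathrm E\dim V\le k$. If $\rho=0$, then $\beta=1$ and there is nothing to prove. Otherwise take $M$ from Lemma 3 with $n=1$, and put $S=(Q_M/\rho)^{1/2}$ and $H=\mathrm ES^TS$.

The choices $M'=xx^T$ give $H\preceq I$, and Markov's inequality gives the upper tail bound. Since $\mathrm{Tr}((I-H)M)=0$, we have $M^{1/2}HM^{1/2}=M$. Therefore
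$$\rho M=\mathrm E\,M^{1/2}Q_MM^{1/2}\preceq I.$$
By (3), $\rho^2\|SMx\|^2\le\rho\,x^TMx\le1$ for unit $x$. Lemma 2 now gives
$$\frac1{s+\|Sx\|^2}\le2+2\rho\,b_R(\Sigma,x)\qquad\text{whenever }\Sigma\succeq M+\frac{xx^T}{\rho s}.\tag{10}$$
Take $s=t$ and $\Sigma=M+xx^T/(\rho t)$. Then
$$\mathrm P\{\|Sx\|^2\le t\}\le2t\,\mathrm E\frac1{t+\|Sx\|^2}\le2t\Big(2+2\beta\big(k+\tfrac1t\big)\Big),$$
which is the lower tail bound. The last claim uses the thresholds $2/\delta$ and $\delta/(8(1+k\beta))$.

(ii) Let $L^2=\ell\sqrt K$. Let $R$ be the collision matrix each of whose $k$ rows contains the weights $L$, $1/L$ and $\ell-2$ ones. Within a row, the sums of $D_j^2$ and of $D_j^{-2}$ are both at most $2\ell\sqrt K$. Hence
$$\mu\le\frac{4k\ell^2K}{k\ell(k\ell-1)}\le\frac{8K}k,$$
and Lemmas 4 and 5 give $k\beta\le16K$.

Each row produces an identity $Re_i=R(\pm L^2e_j)$. At distortion below $L^2$, an estimator must fail on one of these two vectors. So it always fails on at least $k$ of the $3k\ell$ vectors $e_j,\pm L^2e_j$. Averaging completes the proof. ∎

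### 4.2 Comparison with subspace injections, and guarantees with high probability

The JL lemma bounds both tails of the projected length with exponentially small probability. If a regression guarantee holds with such confidence, exactly one of the two tails must inherit it.

**Theorem 3.** *(i) Let $m\ge1$ be an integer, $0<\beta_0\le1/(8m)$ and $0\le\delta<1$. Suppose that for every $\Sigma\succeq0$ and every $m$-dimensional subspace $U$, with probability at least $1-\delta$,*
$$b_R(\Sigma,w)\le\beta_0\,\mathrm{Tr}(\Sigma)\|w\|^2\qquad\text{for all }w\in U.$$
*Then the matrix $S$ of Theorem 2 satisfies, for every such $U$, with probability at least $1-\delta$,*
$$\|Sx\|^2\ge\frac{\|x\|^2}{8(1+k\beta_0)}\qquad\text{for all }x\in U.$$

*(ii) There are absolute constants $C,c>0$ such that, for all $k\ge1$, all $L\ge3$ and all sufficiently large $d$, some projection has both of the following properties:*

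- *For every $\Sigma\succeq0$, with probability at least $1-3e^{-ck}$, we have $b_R(\Sigma,w)\le(C/k)\mathrm{Tr}(\Sigma)\|w\|^2$ for all $w\in\mathbb R^d$.*
- *Every norm estimator has failure probability at least $1/(8L)$ at every distortion below $\sqrt L$.*

For $m=1$ and $\beta_0=O(1/k)$, part (i) is the lower tail of the JL lemma at constant distortion. For larger $m$, its conclusion is the oblivious subspace injection property of [3], with isotropy relaxed to $\mathrm ES^TS\preceq I$. That property was introduced as a sufficient condition.

Now $b_R(\Sigma,\cdot)$ is the quadratic form of the Nyström residual $\Sigma-\Sigma R^T(R\Sigma R^T)^+R\Sigma$. So part (i) shows that injectivity after renormalisation is *necessary* for a spectral norm Nyström error of order $\mathrm{Tr}(\Sigma)/k$. By part (ii), even this strong guarantee gives no upper tail bound better in order than Markov's.

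*Proof.* (i) Use (10) with $s=1/(8(1+k\beta_0))$ and $\Sigma=M+P_U/(\rho s)$, where $P_U$ is the orthogonal projector onto $U$. With probability at least $1-\delta$, every unit $x\in U$ satisfies
$$\frac1{s+\|Sx\|^2}\le2(1+k\beta_0)+\frac{2m\beta_0}s\le\frac1{2s}.$$
Hence $\|Sx\|^2\ge s$.

(ii) Let $R=GD$, where $G$ has i.i.d. uniform $\pm1$ entries and $D$ is an independent diagonal matrix with i.i.d. entries. Each $D_j$ equals $\sqrt L$ with probability $1/L$, in which case we call $j$ *heavy*, and equals $1$ otherwise.

We use the following case of [11, Theorem 1.4]. There is an absolute constant $C_0\ge1$ such that, for bounded $\mathcal T\subset\mathbb R^d$ and $u\ge0$, with probability at least $1-e^{-u^2}$,
$$\sup_{z\in\mathcal T}\big|\|Gz\|-\sqrt k\|z\|\big|\le C_0\Big(\omega(\mathcal T)+u\sup_{z\in\mathcal T}\|z\|\Big).\tag{11}$$
Here $\omega(\mathcal T)=\mathrm E\sup_{z\in\mathcal T}g^Tz$ for a standard Gaussian vector $g$.

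Assume $\mathrm{Tr}\,\Sigma=1$, and let $\mathcal E=\{\Sigma^{1/2}v:\|v\|\le1\}$. The dual formula for the distance from $\Sigma^{1/2}w$ to $\Sigma^{1/2}V$ gives
$$b_R(\Sigma,w)=\sup\{(x^Tw)^2:\ x\in\mathcal E,\ GDx=0\}.$$
Put $r=5C_0/\sqrt k$ and $\mathcal T=\{z\in D\mathcal E:\|z\|=r\}$. We have $\|x\|\le\|Dx\|$, and $D\mathcal E$ is convex and contains zero. So the bound $b_R(\Sigma,w)\le r^2\|w\|^2$ holds for all $w$ whenever $\ker G$ misses $\mathcal T$.

Let $\epsilon=(6C_0)^{-2}$, and let $J$ be the set of heavy indices with $\Sigma_{jj}>1/(\epsilon kL)$. Each of
$$|J|\qquad\text{and}\qquad\epsilon kL\sum_{j\text{ heavy},\ j\notin J}\Sigma_{jj}$$
is a sum of independent $[0,1]$-valued variables, with total mean at most $\epsilon k$. By Chernoff's bound, both are at most $2\epsilon k$ except with probability $2e^{-\epsilon k/3}$.

On this event $\sum_{j\notin J}D_j^2\Sigma_{jj}\le3$. If $\mathcal T$ is nonempty, splitting $g$ along $J$ and its complement gives
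$$\omega(\mathcal T)\le r\,\mathrm E\|g_J\|+\mathrm E\|\Sigma^{1/2}Dg_{J^c}\|\le r\sqrt{2\epsilon k}+\sqrt3 .$$
Apply (11) conditionally on $D$, with $u=\sqrt{\epsilon k}$. Except with probability $e^{-\epsilon k}$, all $z\in\mathcal T$ satisfy
$$\|Gz\|\ge r\sqrt k\,(1-3C_0\sqrt\epsilon)-2C_0=C_0/2>0.$$
This proves the first property, with $C=25C_0^2$ and $c=\epsilon/3$.

For the second property, fix $k$ and $L$ and let $d$ be large. By the law of large numbers, the following two events hold together with probability at least $1/2$. There are at least $d/(2L)$ heavy indices. Also, each of the $2^k$ sign patterns occurs among the non-heavy columns of $G$ at least as often as among the heavy ones.

We can then match each heavy $i$ to its own non-heavy $j$ with $Re_i=R(\sqrt Le_j)$. At distortion below $\sqrt L$, an estimator fails on at least one vector of each pair. The expected number of failures among the $2d$ vectors $e_j,\sqrt Le_j$ is therefore at least $d/(4L)$. One of them fails with probability at least $1/(8L)$. ∎

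## 5 Conclusions

A worst-case guarantee for compressive least squares implies norm preservation, in coordinates that leave all predictions unchanged. A relative excess $\eta$ in the bias permits a mean squared error in lengths of order $\eta^{1/3}$ and no larger. For general projections the distortion is governed by $\sqrt{1+k\beta}$. The part of the JL lemma that regression can do without is its exponential upper tail, which makes precise the intuition of [8] that the full lemma is stronger than needed.

Our results concern projections that must serve all designs. It remains open whether similar converses hold for restricted families of inputs, and when the renormalisation can be computed efficiently.
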